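# Robust Rank-1 Alignment with Order-Optimal Outlier Tolerance via Trimmed Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pixel-based image alignment leads to the problem of splitting a data matrix into a rank-1 part, a sparse part and a linearized warp of each column. Li, Tofighi and Monga proved recovery under six assumptions, which call for many images, nearly orthogonal Jacobians, and outlier fractions that vanish as the number of warp parameters grows. We give a deterministic algorithm that recovers the warps exactly, in finitely many rounds, from two or more images. Apart from identifiability it needs a single inequality, and the outliers of each image may have any positions and values. Its tolerance is order-optimal on each instance: if any decoder withstands $\sigma$ outliers per image with noise amplification $K$, then ours withstands $\sigma/(200K^2)$. We also treat partial overlaps and dense noise, and prove local quadratic convergence for the nonlinear alignment problem.

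**Index Terms.** Image alignment, stitching, rank-1 and sparse decomposition, exact recovery, instance optimality.

## I. Introduction

A panorama can only be as good as the alignment of its constituent images. Correctly warped images of one scene agree up to their gains, except where something is occluded or has moved. Stacked as columns, they form a rank-1 matrix plus a sparse matrix. Linearizing the unknown warps adds a third term, whose columns lie in the ranges of known Jacobians. This paper asks when the three terms can be separated efficiently.

### A. Related Previous Work

The linearized model goes back to RASL [2]. Its convex relaxation was analyzed for general rank in [3], [4], with randomly located outliers.

The closest work, and the strongest guarantee we know for this model with adversarial outliers, is Theorem 1 of Li, Tofighi and Monga [1], which builds on [5]. For $n$ images with $m$ pixels and $d$ warp parameters each, it assumes:

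- a bounded warp increment (A.1) and incoherent singular vectors (A.2);
- outlier fractions $\alpha_1=O(1/d)$ per image and $\alpha_2=O(d^{-1/2})$ per pixel (A.3);
- Jacobians that are incoherent (A.4), nearly orthogonal to the scene (A.5) and nearly orthogonal to one another (A.6), with $d=O(\sqrt m)$.

It concludes that alternating minimization converges linearly. Later work treats rank-1 recovery without warps [6], [7], and shared plus source-specific components under both row and column sparsity [8].

Several of our ingredients are known. Passing to inverse gains is standard in blind calibration [9], and identifiability through subspace intersection appears in [10]. Alternating between fitting and discarding large residuals is analyzed in [11] for regression with clean covariates. Our main condition is a variant of the null space property, and our converse follows an argument from compressed sensing [12], [13].

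The obstacle here is that the images multiply the unknown inverse gains, so some covariates are corrupted too. General methods for corrupted covariates rely on distributional assumptions [14] or tolerate an outlier fraction of order one over the dimension [15].

### B. Motivation and Contributions

Two assumptions of [1] are at odds with stitching. First, its proof takes $\alpha_2\le 1/160$, so a single outlier requires at least 160 images. Second, if the warps form a group, exactly aligned clean images have Jacobians with identical ranges, which is the opposite of A.6. Our contributions are as follows.

1. We prove exact recovery in finitely many rounds from identifiability and one inequality (Theorem 1). Two images suffice, the warps need no bound on $\alpha_2$, and a pixel of the scene is recovered whenever most images show it correctly.
2. These hypotheses follow from those of [1] (Corollary 1). They also allow increments of any size, Jacobians with equal ranges once a reference image is fixed, and constant $\alpha_1$ with $d$ proportional to $m$ (Corollary 2).
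3. We prove stability under dense noise (Theorem 2) and local quadratic convergence of repeated linearization (Corollary 3).
4. We prove matching converses, both on each instance (Theorem 3) and in the worst case (Proposition 2).

Section II presents the algorithm and the main theorem, Section III the extensions, and Section IV the converses. Three proofs are deferred to the supplementary sections at the end.

## II. Robust Image Alignment via Trimmed Linear Programs

**Notation:** $\|\cdot\|_p$ is the $\ell_p$ norm of a vector, and $\|\cdot\|_2$ of a matrix is its spectral norm. We write $r_T$ for the restriction of $r$ to the index set $T$, and $T^c$ for the complement of $T$. The set $\operatorname{top}_p(r)$ indexes $p$ entries of largest magnitude, or all entries if there are fewer. Ties are broken arbitrarily.

### A. Alignment Model and Problem Formulation

Column by column, the model of [1] reads

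$$D_j=v_ju+S_j-J_j\Delta\tau_j^*,\qquad j=1,\dots,n. \tag{1}$$

The images $D_j\in\mathbb R^m$ and Jacobians $J_j\in\mathbb R^{m\times d_j}$, $d_j\le d$, are known. The matrices $L^*=uv^T$ and $S^*=[S_1,\dots,S_n]$ and the increments $\Delta\tau_j^*$ are unknown. As in the imaging model of [1], the scene $u$ and the gains $v_j$ are nonzero. We scale them so that $v_1=1$.

Each $S_j$ has at most $s\ge1$ nonzero entries, and $\alpha_1=s/m$. We allow $d_1=0$, which makes image 1 a fixed *reference image*.

Images are compared along the edges of a connected graph with edge set $\mathcal E$. Each edge $e=(j,k)$ comes with a set $O_e$ of pixels seen by both images. In the *single-region case* of [1, Theorem 1], the edges are $(1,k)$ for $k\ge2$ and every $O_e$ contains all pixels.

Our unknown is $x=(\lambda_j,a_j)_{j\le n}$, with $\lambda_j\in\mathbb R$ and $a_j\in\mathbb R^{d_j}$. Its true value is $x^*=(1/v_j,\ \Delta\tau_j^*/v_j)_j$. The residual on an edge is the known linear map

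$$R_e(x)=\big(\lambda_kD_k+J_ka_k-\lambda_jD_j-J_ja_j\big)_{O_e}.$$

For the analysis, put

$$\beta_j=v_j\lambda_j,\qquad \omega_j=a_j-\lambda_j\Delta\tau_j^*,\qquad w_j=\beta_ju+J_j\omega_j .$$

The change of coordinates $x\mapsto(\beta,\omega)$ is linear and invertible, and sends $x^*$ to $(\mathbf 1,0)$. By (1), $R_e=C_e+E_e$, where

$$C_e(x)=(w_k-w_j)_{O_e},\qquad E_e(x)=(\lambda_kS_k-\lambda_jS_j)_{O_e}. \tag{2}$$

The outlier part $E_e(x)$ is supported on a fixed set $\Omega_e$ of at most $2s$ pixels. The clean part defines the *alignment error*

$$\Phi(x)=\max_e\|C_e(x)\|_1 ,$$

which vanishes at $x^*$.

### B. Optimization Algorithm

The algorithm keeps a mask $T_e^t\subseteq O_e$ on each edge and works with the seminorm

$$F_t(x)=\max_e\|R_e(x)_{O_e\setminus T_e^t}\|_1 .$$

Minimizing $F_t$ under linear equations is a linear program.

> **Algorithm 1.** *Input:* the images, Jacobians and overlaps, and $s$.
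>
> Set $T_e^0=\emptyset$ for all $e$. For $t=0,1,2,\dots$:
>
> 1. Find $x^t\in\arg\min\{F_t(x):\lambda_1=1\}$. If $F_t(x^t)=0$, stop and return $\hat x=x^t$.
> 2. For each edge $e=(j,k)$, find two *probes*
> $$y_e\in\arg\min\{F_t(x):\lambda_j=1\},\qquad z_e\in\arg\min\{F_t(x):\lambda_j=0,\ \lambda_k=1\}.$$
> 3. Set $T_e^{t+1}=\operatorname{top}_{2s}(R_e(y_e))\cup\operatorname{top}_{2s}(R_e(z_e))$.

From $\hat x=(\lambda_j,a_j)_j$ we read off $\hat v_j=1/\lambda_j$ and $\widehat{\Delta\tau}_j=a_j/\lambda_j$. We take $\hat u_i$ to be the median of $(\lambda_jD_j+J_ja_j)_i$ over the images containing pixel $i$. Then $\hat L=\hat u\hat v^T$, and (1) determines $\hat S$.

A single fit can hide the outliers of an image by shrinking its coefficient $\lambda_k$. The probes prevent this. The map $E_e$ depends on only two coordinates of $x$, and the probes give a basis for these coordinates that is well conditioned with respect to $F_t$, much like a barycentric spanner [16]. A mask that works for both probes therefore works for every $x$, including $x^*$.

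### C. Convergence Analysis

Let $\eta(p)$ be the least nonnegative number such that

$$\|C_e(x)_T\|_1\le\eta(p)\,\Phi(x)\qquad\text{for all }x,\ e\text{ and }|T|\le p. \tag{3}$$

It depends only on the overlaps and the subspaces $V_j=\operatorname{range}[u,J_j]$. We use two assumptions.

- **B.1 (spread).** $\eta(6s)<1/4$.
- **B.2 (identifiability).** $\Phi$ vanishes only on multiples of $x^*$.

In the single-region case no method can dispense with B.2. Indeed, let $x$ have $\lambda_1=1$ and all $\lambda_k\ne0$. Put $u'=w_1$, $v_k'=1/\lambda_k$ and $\Delta\tau_k'=a_k/\lambda_k$. Then

$$D_k=v_k'u'+S_k+v_k'(w_k-w_1)-J_k\Delta\tau_k' . \tag{4}$$

If B.2 fails, there is such an $x\neq x^*$ near $x^*$ with all $w_k$ equal. Then (4) is a second explanation of the data with the same outliers.

**Theorem 1.** *Assume B.1. Fix $\eta\in(0,1/4)$ with $\eta\ge\eta(6s)$, and put $q=3\eta/(1-\eta)<1$ and $B_0=\max_e\|E_e(x^*)\|_1$. For all nonzero gains, all increments, and all $S^*$ with at most $s$ nonzero entries per column:*

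*(a) The iterates satisfy $\Phi(x^t)\le\frac43q^tB_0$.*

*(b) Algorithm 1 stops with $\Phi(\hat x)=0$ in a round*
$$t\le 2s|\mathcal E|\Big(1+\frac{\log 2s}{\log(1/q)}\Big).$$

*(c) If B.2 also holds, then $\widehat{\Delta\tau}=\Delta\tau^*$ and $\hat v=v$. Moreover $\hat L$ and $\hat S$ agree with $L^*$ and $S^*$ at every pixel that is corrupted in fewer than half of the images containing it.*

*Proof.* Lemma 1 in Section VI proves that, for every $t$ and $x$,

$$(1-\eta)\Phi(x)\le F_t(x),\qquad \max_e\|E_e(x)_{O_e\setminus T_e^{t+1}}\|_1\le qF_t(x). \tag{5}$$

Since $R_e(x^*)=E_e(x^*)$, the second inequality gives $F_{t+1}(x^*)\le qF_t(x^*)$. The point $x^*$ is feasible in step 1, so $F_t(x^t)\le F_t(x^*)\le q^tB_0$. The first inequality now gives (a).

If the algorithm does not stop in round $t$, then $F_t(x^*)>0$. This number is a sum of at most $2s$ magnitudes of nonzero entries of some $E_e(x^*)$. It therefore lies in $[g,2sg]$, where $g$ is the largest of them. There are at most $2s|\mathcal E|$ possible values of $g$. Because the sequence $F_t(x^*)$ contracts by $q$, each such interval contains at most $1+\log(2s)/\log(1/q)$ of its terms. (Counting of this kind is familiar from [17].) This bounds the stopping round, and $\Phi(\hat x)=0$ follows from (5).

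Under B.2, $\hat x$ is a multiple of $x^*$, and $\lambda_1=1$ forces $\hat x=x^*$. The median defining $\hat u_i$ is then taken over the numbers $u_i+S^*_{ij}/v_j$. It equals $u_i$ when more than half of them do. ∎

In the single-region case there are at most $ns$ outliers in total, so at most $2s$ pixels escape part (c). If $\alpha_2<1/2$, the entire decomposition is recovered.

**Remark (complexity).** Suppose the inputs are $b$-bit integers, B.2 holds, and $\eta$ is bounded away from $1/4$. Then $x^*$ is the unique solution of $\lambda_1=1$ and the integer equations $R_e(x)_i=0$, $i\notin\Omega_e$. By Cramer's rule, the nonzero entries of the $R_e(x^*)$ have magnitudes between $2^{-P}$ and $2^P$, with $P=\operatorname{poly}(n,d,b)$. Hence there are $O(P+\log s)$ rounds.

Each linear program has dimension at most $n(d+1)+1$. Its inequalities, one for each edge and sign pattern, have $O(b+\log m)$-bit coefficients, and one pass over the data finds a violated one. The ellipsoid method solves such a program exactly with a number of passes polynomial in the dimension and coefficient length [18, Theorem 6.4.9]. The total cost is $m\cdot\operatorname{poly}(n,d,b,\log m)$, nearly linear in the number of pixels.

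### D. Relationship to Earlier Recovery Conditions

This subsection concerns the single-region case. Let $\Pi_j$ be the orthogonal projection onto $V_j$, and define

$$\ell=\max_{i,j}(\Pi_j)_{ii},\qquad \theta=\min_{f\perp u,\ \|f\|_2=1}\ \max_j\|f-\Pi_jf\|_2^2\le1 .$$

Thus $\|w\|_\infty\le\sqrt\ell\,\|w\|_2$ on each $V_j$. The parameter $\theta$ is a variant of the misalignment parameter used in [8]. It is positive exactly when $\bigcap_jV_j=\mathbb Ru$. So B.2 holds if $\theta>0$ and each $[u,J_j]$ has full column rank.

**Proposition 1.** *If $\theta>0$, then $\eta(p)\le9p\ell/\theta$, and so B.1 holds when $s\ell<\theta/216$. If $V_1\subseteq V_k$ for all $k$, then $\eta(p)\le p\ell$.*

*Proof.* Subtract the same multiple of $u$ from every $w_j$ to make $w_1\perp u$. The differences are unchanged. Let $r=\max_k\|w_k-w_1\|_2$ and $\rho=\max_k\|w_k-w_1\|_\infty$.

The vector $w_1$ is within distance $r$ of every $V_k$. Hence $\|w_1\|_2\le r/\sqrt\theta$ and $\|w_k\|_2\le2r/\sqrt\theta$, which gives $\rho^2\le9\ell r^2/\theta$. Since $r^2\le\rho\,\Phi(x)$, we obtain $\rho\le9(\ell/\theta)\Phi(x)$. Summing over $p$ pixels proves the first claim.

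If $V_1\subseteq V_k$, then $w_k-w_1\in V_k$ and $\rho^2\le\ell r^2$. We conclude in the same way. ∎

To compare with [1], let each $J_j$ have full column rank, with orthonormal basis $Q_j$ of its range, and let $\bar u=u/\|u\|_2$. As there, suppose that $\|\bar u\|_\infty\le\mu/\sqrt m$ and that the rows of each $Q_j$ have norm at most $\nu\sqrt{d/m}$. Put

$$\kappa_0=\max_j\|Q_j^T\bar u\|_2,\qquad \delta_0=\min_{j\ne k}\|Q_j^TQ_k\|_2 .$$

**Corollary 1.** *For every $n\ge2$, B.1 and B.2 hold if*

$$\alpha_1<\frac{1-\delta_0-2\kappa_0}{432(\mu^2+\nu^2d)} . \tag{6}$$

*With a reference image, $\alpha_1<(1-\kappa_0)/(24(\mu^2+\nu^2d))$ suffices, whatever the angles between the Jacobians.*

*Proof.* Either hypothesis implies $\kappa_0<1$. The Gram matrix of $[\bar u,Q_j]$ has least eigenvalue at least $1-\kappa_0$. This matrix therefore has full column rank, and for all $f$,

$$\|\Pi_jf\|_2^2\le\frac{(\bar u^Tf)^2+\|Q_j^Tf\|_2^2}{1-\kappa_0}.$$

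In particular, $\ell\le(\mu^2+\nu^2d)/((1-\kappa_0)m)$.

For the pair attaining $\delta_0$ and any unit vector $f$, we have $\|Q_j^Tf\|_2^2+\|Q_k^Tf\|_2^2\le1+\delta_0$. Taking $f\perp u$ gives

$$\theta\ge1-\frac{1+\delta_0}{2(1-\kappa_0)}=\frac{1-\delta_0-2\kappa_0}{2(1-\kappa_0)} .$$

So (6) implies $s\ell<\theta/216$. With a reference image, $V_1=\mathbb Ru$ and $\theta=1$, and the second part of Proposition 1 applies. ∎

**Remark.** Corollary 1 covers the range of [1, Theorem 1], numerical constants included. The proof there takes $\delta\le1/(20\mu^2)$ in A.6 and $d\le\sqrt m/(32\mu^2\nu\kappa)$, where A.5 says $\kappa_0\le\kappa\sqrt{d/m}$. As $\mu,\nu\ge1$, this gives $\delta_0\le1/20$ and $\kappa_0\le1/32$. The right side of (6) then exceeds $1/(974\mu^2\nu^2d)$.

The induction on $l_{k+1}$ in [1] needs
$$\tfrac{10}{7}\big(\tfrac{25}{2}\alpha_1\mu^3\tilde\mu\nu^2d+\tfrac1{32}\big)\le\tfrac1{16},$$
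where $\tilde\mu\ge\mu^2$. This is the stronger requirement $\alpha_1\le1/(1000\mu^3\tilde\mu\nu^2d)$. Finally, $\alpha_2<1/2$ there, so Theorem 1(c) returns all three components exactly.

Condition B.1 also reaches far beyond incoherence. The next result, proved in Section VIII, includes the Gaussian model for $u$ and $J_j$ used in the simulations of [1].

**Corollary 2.** *Suppose that for each $k\ge2$ the rows of $[u,J_1,J_k]$ are i.i.d. centered Gaussian vectors with nonsingular covariance. If $2d+1\le m/25$ and $\alpha_1\le1/200$, then with probability at least $1-2ne^{-m/800}$, B.2 holds and $\eta(6s)\le0.24$.*

The correlations among $u$, $J_1$ and $J_k$ may be arbitrarily close to one, and the outliers may be chosen after seeing all of them.

## III. Extensions for Practical Image Stitching

### A. Multiple Overlapping Regions

Theorem 1 already allows partial overlaps, with one gain per image. Its hypotheses can be checked edge by edge.

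Since $\|C_e(x)\|_1\le\Phi(x)$, B.1 holds if, on each edge, every nonzero vector in $(V_j+V_k)_{O_e}$ has less than a quarter of its $\ell_1$ norm on any $6s$ pixels. This condition does not deteriorate along a long chain of images.

B.2 holds if there is a reference image and each $[u,J_j]$ has full column rank on each of its overlaps. Indeed, when $\Phi(x)=0$, the equality $(\beta_j,\omega_j)=(\beta_1,0)$ passes from the reference image along the edges.

### B. Dense Noise

Add to (1) a term $N_j$ with $\|N_j\|_1\le\varepsilon|v_j|$. Under B.2 there is a finite $\Lambda$, depending only on $u$, the Jacobians and the overlaps, such that $|\beta_j-\beta_k|\le\Lambda\Phi(x)$ for all $x,j,k$. If the algorithm stops, we regard all later iterates as equal to its output.

**Theorem 2.** *Assume B.2 and $\eta(6s)+2\varepsilon\Lambda\le\eta<1/4$. With $q$ and $B_0$ as in Theorem 1,*

$$\Phi(x^t)\le\frac43q^tB_0+\frac{12\varepsilon}{1-q}.$$

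The limiting error does not depend on the size of the outliers. The proof is in Section VII.

We will also need a *continuity property*. In the coordinates $(\beta,\omega)$, each $C_e$ depends continuously on $u$ and the Jacobians, and always vanishes at $(\mathbf 1,0)$. Assumption B.2 says that $\Phi>0$ on the compact unit sphere of $\{\beta_1=0\}$. So near any point where B.2 holds, there is a uniform $c_0>0$ with

$$c_0\|(\beta-\beta_1\mathbf 1,\ \omega)\|_2\le\Phi(x). \tag{7}$$

In this neighborhood B.2 persists and we may take $\Lambda=2/c_0$. Also $\eta(p)$ is continuous there, being the maximum of a jointly continuous ratio over that sphere.

### C. Repeated Linearization

Let $I_j\circ\tau_j$ be the warped image, sampled on a fixed pixel set. Suppose that $I_j\circ\tau_j^*=v_ju+S_j$, and that its Jacobian $J_j(\tau_j)$ is Lipschitz near $\tau_j^*$. The overlap sets are held fixed.

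**Corollary 3.** *Suppose B.1 and B.2 hold for the Jacobians at $\tau^*$. There are $r_0,c,M>0$ with the following property. If $\|\tau-\tau^*\|_2\le r\le r_0$, then after $c\log(1/r)$ or more rounds on the problem linearized at $\tau$,*

$$\|\tau+\widehat{\Delta\tau}-\tau^*\|_2\le Mr^2 .$$

*Proof.* By Taylor's theorem, $D_j=I_j\circ\tau_j$ satisfies the noisy model with $\Delta\tau^*=\tau^*-\tau$ and $\varepsilon=O(r^2)$. The value of $B_0$ does not depend on $\tau$. By the continuity property, Theorem 2 applies with a fixed $q<1$ once $r_0$ is small. It gives $\Phi(x^t)=O(r^2)$ for $t\ge c\log(1/r)$.

Since $\beta_1=1$, (7) yields $\beta_j=1+O(r^2)$ and $\omega_j=O(r^2)$. Finally, $\widehat{\Delta\tau}_j-\Delta\tau_j^*=v_j\omega_j/\beta_j$. ∎

## IV. Limits of Recovery

We return to the single-region case.

### A. Optimality on Each Instance

Fix the Jacobians, and let $\Psi(x)=\max_e\|C_e(x)\|_2$. A *decoder* is any map, efficient or not, from the data to a vector $x$ with $\lambda_1=1$. For an integer $\sigma\ge1$, call it *$(\sigma,K)$-stable* at $(u,v,\Delta\tau^*)$ if its output satisfies

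$$\Psi(x)\le K\max_j\frac{\max\{\|N_j\|_2,\ \|N_j\|_1/\sqrt\sigma\}}{|v_j|} \tag{8}$$

on every instance that has at most $\sigma$ outliers per image and lies in some fixed neighborhood of $(u,v,\Delta\tau^*,S=0,N=0)$. Both sides of (8) refer to that instance. Either of the usual $\ell_2/\ell_2$ and $\ell_2/\ell_1$ guarantees implies (8).

**Theorem 3.** *Assume B.2, and suppose that some decoder is $(\sigma,K)$-stable. Then $\eta(p)\le K\sqrt{p/\sigma}$ for all $p$. Consequently, if $1\le s\le\sigma/(200K^2)$, Theorem 1 applies. Moreover, on all nearby instances with at most $s$ outliers per image, of any size, the iterates of Algorithm 1 eventually satisfy (8) with $(s,4)$ in place of $(\sigma,K)$.*

*Proof.* Let $D$ be the data with $S=N=0$. By (8) and B.2, the decoder maps $D$ to $x^*$.

Take any vector $h$ whose coordinate $\lambda_1$ is zero. Put $c_k=C_{(1,k)}(h)$ and $c_1=0$. For small $\xi>0$, identity (4) at $x^*+\xi h$ gives

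$$D_k=v_k'u'+\xi v_k'c_k-J_k\Delta\tau_k' .$$

Regard the entries of $\xi v_k'c_k$ on $\operatorname{top}_\sigma(c_k)$ as outliers and the rest as noise. This is a second instance with the same data, and it tends to the first as $\xi\to0$.

Each remaining entry of $c_k$ has magnitude at most $\|c_k\|_1/\sigma$, so together they have $\ell_2$ norm at most $\|c_k\|_1/\sqrt\sigma$. The right side of (8) for the second instance is therefore at most $K\xi\,\Phi(h)/\sqrt\sigma$.

The output $x^*$ has zero residual on $D$. Its clean part in the second instance is thus $-\xi(v_k'/v_k)c_k$ on the edge $(1,k)$. Dividing (8) by $\xi$ and letting $\xi\to0$ gives

$$\Psi(h)\le K\,\Phi(h)/\sqrt\sigma .$$

Adding multiples of $x^*$ extends this to all $h$. The bound on $\eta(p)$ follows by Cauchy–Schwarz.

Now let $s\le\sigma/(200K^2)$, so that $\Psi\le\Phi/\sqrt{200s}$. By the compactness argument of Section III-B, $\Psi\le\Phi/(13\sqrt s)$ on nearby instances. Hence $\eta(6s)\le\sqrt6/13<1/5$ there.

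For small $\varepsilon$, Theorem 2 applies with $\eta=1/5$ and $q=3/4$. It gives $\limsup_t\Psi(x^t)\le48\varepsilon/(13\sqrt s)$, which is less than $4\varepsilon/\sqrt s$ when $\varepsilon>0$. When $\varepsilon=0$, Theorem 1 gives exact recovery. ∎

### B. Optimality in the Worst Case

The explicit condition $s\ell<\theta/216$ is also sharp up to its constant, even for decoders that need not be stable.

**Proposition 2.** *Let $n\ge2$, $d\ge1$, $s$ even, $m=nds$ and $c>3$. No method recovers $\Delta\tau^*$ on all instances satisfying B.2 and $s\ell\le c\theta$, even if each pixel is corrupted in at most one image.*

*Proof.* Split the pixels into blocks of size $s$, indexed by $l\le d$ and $j\le n$. Let $f_{lj}$ be supported on block $(l,j)$, with equally many entries $+1$ and $-1$ filling the block. Put $f_l=\sum_jf_{lj}$, and give $J_j$ the columns $f_l-f_{lj}$.

With unit gains, the data $D_j=\mathbf 1$ have the two explanations

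$$(u,S_j,\Delta\tau_j^*)=(\mathbf 1,\ 0,\ 0)\quad\text{and}\quad(\mathbf 1+\xi f_1,\ -\xi f_{1j},\ (\xi,0,\dots,0)^T).$$

In the first, the columns of $[u,J_j]$ are orthogonal, and $s\ell=\frac1{nd}+\frac1{n-1}\le\frac3n$. The Gram matrix of $[Q_1,\dots,Q_n]$ splits into $d$ blocks of size $n$, with unit diagonal and off-diagonal entries $(n-2)/(n-1)$. Its norm is $n-1$. Averaging over $j$ gives $\theta\ge1/n$, so $s\ell\le3\theta$.

By continuity, the second explanation satisfies B.2 and $s\ell\le c\theta$ for small $\xi\ne0$. ∎

For $n=2$ this example has $\delta_0=\kappa_0=0$, $\mu=1$, $\nu^2=2$ and $\alpha_1=1/(2d)$. So the order $1/d$ in (6) cannot be improved using incoherence alone.

The threshold $1/2$ in Theorem 1(c) is exact. For even $n$, adding $v_j$ at pixel $i$ in half of the images gives the same data as increasing $u_i$ by one and subtracting $v_j$ in the other half.

### C. Limitations and Future Work

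Our guarantees concern a new algorithm and say nothing further about the iteration of [1]. Its rounds are more expensive, and we have not tested it on images. It needs an upper bound $s$ on the number of outliers, and we do not claim that the constant $1/4$ is optimal. Corollary 3 is local. An analogue of Theorem 3 for higher rank is left open.

## V. Conclusion

One spread parameter determines, up to constants, how many outliers per image can be stably corrected in linearized rank-1 alignment. Trimming along two probes per edge reaches this limit and recovers the warps exactly. It does so from as few as two images, without near-orthogonality of the Jacobians and without any bound on the number of outliers per pixel.

# Supplementary Document

## VI. Proof of the Key Induction Step

**Lemma 1.** *Under the hypotheses of Theorem 1, both inequalities in (5) hold for every $t$ and $x$.*

The proof uses two elementary lemmas.

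**Lemma 2.** *Let $r=c+g$, where $g$ is supported on a set $\Omega$ with $|\Omega|\le p$. Let $T=\operatorname{top}_p(r)$. Then $\|g_{T^c}\|_1\le\|c_{T\cup\Omega}\|_1$.*

*Proof.* We have $|T\setminus\Omega|\ge|\Omega\setminus T|$. Every entry of $r$ on the first set is at least as large in magnitude as every entry on the second. Hence

$$\|r_{\Omega\setminus T}\|_1\le\|r_{T\setminus\Omega}\|_1=\|c_{T\setminus\Omega}\|_1 .$$

Now use $\|g_{T^c}\|_1\le\|r_{\Omega\setminus T}\|_1+\|c_{\Omega\setminus T}\|_1$. ∎

**Lemma 3.** *Fix a round $t$, an edge $e=(j,k)$ and a vector $x$. There are multiples $y$ of $y_e$ and $z$ of $z_e$ such that $\lambda_j(y)=\lambda_j(x)$ and*

$$E_e(x)=E_e(y)+E_e(z),\qquad F_t(y)+F_t(z)\le3F_t(x).$$

*Proof.* Let $y=\lambda_j(x)\,y_e$. If $\lambda_j(x)\ne0$, then $x/\lambda_j(x)$ is feasible in the program defining $y_e$, so $F_t(y)\le F_t(x)$. Otherwise $y=0$, and the same bound holds.

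The vector $x'=x-y$ has $\lambda_j(x')=0$ and $F_t(x')\le2F_t(x)$. Let $z=\lambda_k(x')\,z_e$. The same reasoning gives $F_t(z)\le F_t(x')$.

Finally, $x-y-z$ has $\lambda_j=\lambda_k=0$, so $E_e$ vanishes on it by (2). ∎

*Proof of Lemma 1.* The set $\Omega_e\cup T_e^t$ has at most $6s$ elements, and $C_e(x)=R_e(x)$ outside it. By (3),

$$\|C_e(x)\|_1\le\eta\,\Phi(x)+F_t(x).$$

Maximizing over $e$ proves the first inequality.

Let $x'$ be either probe of the edge $e$. Apply Lemma 2 to $R_e(x')=C_e(x')+E_e(x')$ with $p=2s$. The new mask contains $\operatorname{top}_{2s}(R_e(x'))$, so

$$\|E_e(x')_{O_e\setminus T_e^{t+1}}\|_1\le\eta\,\Phi(x')\le\frac{\eta}{1-\eta}F_t(x'). \tag{9}$$

By homogeneity, (9) also holds for multiples of the probes. Adding it for the vectors $y$ and $z$ of Lemma 3 proves the second inequality. ∎

## VII. Analysis under Dense Noise

*Proof of Theorem 2.* Now $R_e=C_e+E_e+Z_e$, where $Z_e(x)=(\lambda_kN_k-\lambda_jN_j)_{O_e}$. Put $\chi(x)=2\varepsilon\min_j|\beta_j|$. By the definition of $\Lambda$,

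$$\|Z_e(x)\|_1\le\varepsilon(|\beta_j|+|\beta_k|)\le\chi(x)+2\varepsilon\Lambda\,\Phi(x).$$

Outside $\Omega_e\cup T_e^t$ we have $C_e=R_e-Z_e$. Splitting $C_e(x)$ as in Lemma 1 and using $\eta(6s)+2\varepsilon\Lambda\le\eta$, we obtain

$$(1-\eta)\Phi(x)\le F_t(x)+\chi(x). \tag{10}$$

Apply Lemma 2 to a probe of $e$, with $c=C_e+Z_e$. For every multiple $x'$ of that probe, it gives

$$\|E_e(x')_{O_e\setminus T_e^{t+1}}\|_1\le\eta\,\Phi(x')+\chi(x')\le\frac{\eta F_t(x')+\chi(x')}{1-\eta}.$$

Lemma 3 is unaffected by noise. Applied to $x^*$, it gives $y$ with $\beta_j=1$ and $z$ with $\beta_j=0$. Thus $\chi(y)\le2\varepsilon$ and $\chi(z)=0$.

Let $B_t=\max_e\|E_e(x^*)_{O_e\setminus T_e^t}\|_1$. Then $F_t(x^*)\le B_t+2\varepsilon$, and

$$B_{t+1}\le q(B_t+2\varepsilon)+\tfrac83\varepsilon\le qB_t+5\varepsilon .$$

Hence $B_t\le q^tB_0+5\varepsilon/(1-q)$. Since $F_t(x^t)\le F_t(x^*)$ and $\chi(x^t)\le2\varepsilon$, (10) gives $\Phi(x^t)\le\frac43(B_t+4\varepsilon)$, which implies the claim.

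If the algorithm stops, (10) gives $\Phi(\hat x)\le\frac83\varepsilon$, so the claim holds for all later $t$ as well. ∎

## VIII. Analysis of the Gaussian Model

We use the following standard consequence of Gordon's inequalities [19] and Gaussian concentration. Let $H$ be a norm on $\mathbb R^m$ with $H\le\rho\|\cdot\|_2$. Let $G\in\mathbb R^{m\times d'}$ and $g\in\mathbb R^m$ have independent standard normal entries. For $\zeta>0$, each of the inequalities

$$\min_{\|f\|_2=1}H(Gf)\ge\mathbb EH(g)-\rho(\sqrt{d'}+\zeta),\qquad \max_{\|f\|_2=1}H(Gf)\le\mathbb EH(g)+\rho(\sqrt{d'}+\zeta)$$

fails with probability at most $e^{-\zeta^2/2}$.

*Proof of Corollary 2.* The matrix $[u,J_1,J_k]$ has full column rank almost surely. So $w_k=w_1$ forces $\beta_k=\beta_1$ and $\omega_1=\omega_k=0$, which is B.2. Its range is that of a standard Gaussian matrix $G$ with $d'\le m/25$ columns. Take $\zeta=\sqrt m/20$, so that $\sqrt{d'}+\zeta\le\sqrt m/4$.

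For $H=\|\cdot\|_1$ we have $\rho=\sqrt m$. The first inequality gives, for all unit vectors $f$,

$$\|Gf\|_1\ge(\sqrt{2/\pi}-\tfrac14)m\ge0.547m .$$

Next let $H$ be the sum of the $p=6s\le0.03m$ largest magnitudes, so that $\rho=\sqrt p$. By Jensen's inequality, for $a>0$,

$$e^{a\mathbb EH(g)/p}\le\frac1p\sum_i\mathbb Ee^{a|g_i|}\le\frac{2m}{p}e^{a^2/2}.$$

Optimizing over $a$ gives $\mathbb EH(g)\le p\sqrt{2\ln(2m/p)}$. This expression increases with $p\le m$, so it is at most $0.087m$. The second inequality gives $H(Gf)\le0.131m$ for all unit vectors $f$.

Thus every vector in $V_1+V_k$ has at most a fraction $0.131/0.547<0.24$ of its $\ell_1$ norm on any $6s$ pixels. A union bound over the two inequalities and over $k$ completes the proof. ∎
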